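# On the Radius of Robust Global Error Bounds for Piecewise Linear Inequality Systems with Compact Convex Uncertain Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study piecewise linear inequality systems in $\mathbb R^n$ in which each constraint has its own uncertain set, obtained by scaling an arbitrary compact convex set that contains the origin. When a common scaling parameter is used, we prove that the values at which a robust global error bound holds form a union of at most $2n+1$ intervals, and that this number is attained for every $n$. We give exact formulas for the possible endpoints in terms of Minkowski functions. Together with a dual test at finitely many points, they determine the radius of robust global error bound for the common parameter. This radius can be smaller than the radius of robust feasibility. The two agree if every set generates a polyhedral cone. For sets acting only on the coefficient vectors, no weaker condition works for all nominal data. For polytopes with the origin in their interiors, we obtain a formula that replaces the two bounds of Tan, Guo and Sun and corrects their lower bound.

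**Keywords:** uncertain inequality systems; error bound; compact convex uncertain set; Minkowski function

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and consider the inequality $f(x)\le 0$ with solution set $S$. We say that $f$ has a *global error bound* if $S\neq\emptyset$ and, for some $\tau>0$,
$$d(x,S)\le\tau[f(x)]_+\quad\text{for all }x\in\mathbb R^n, \tag{1}$$
where $[a]_+:=\max\{a,0\}$. A system of inequalities is treated by taking $f$ to be the maximum of its constraint functions.

Hoffman [1] proved (1) for consistent finite linear systems. Nonlinear systems need further assumptions. Strictly feasible points are used in [2], Fenchel duality in [3], and conditions on recession directions in [4]. In [5,6], the inequalities that are active on the whole solution set are separated from the others. Stability of error bounds under perturbations of $f$ is studied in [7].

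When the data are uncertain, one asks for an error bound of the robust counterpart, in which each inequality is imposed for all data in an uncertain set. For fixed uncertain sets, conditions of this kind are given in [8–10]. The *radius of robust global error bound* measures how large the uncertain sets may be. It is computed in [11] for interval uncertainty and in [12] for piecewise linear systems with one common polytope. Tan, Guo and Sun [13] allow a different polytope in each constraint, each with the origin in its interior. They state an upper and a lower bound for the radius, and they ask what can be said for general compact convex sets.

For polytopes, Hoffman's theorem makes the error bound equivalent to feasibility. The radius is then the radius of robust feasibility, which is studied in [14–16]; different and lower-dimensional sets are allowed in [16]. For general sets this equivalence fails. We shall see that, as the uncertain sets grow, the error bound can be lost and recovered several times while the system stays feasible.

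In this paper, we answer the question of [13] for all compact convex sets containing the origin.

- Under a common scaling, the parameters with an error bound form at most $2n+1$ intervals. We give formulas for the possible endpoints, and we obtain the radius from these formulas and finitely many dual tests (Theorem 1). The radius for independent scalings, used in [13], is a supremum of such radii over weights.
- Both radii equal the radius of robust feasibility if the sets generate polyhedral cones. For uncertainty in the coefficient vectors, this condition cannot be weakened (Theorem 2).
- The bound $2n+1$ is sharp. If the dimension is unrestricted, every finite union of intervals in $\mathbb R_+$ that contains $0$ occurs (Theorem 3).

In the setting of [13], we obtain the exact radius (Corollary 2). We also show that the lower bound stated there can exceed the radius by any factor (Example 2).

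Section 2 introduces the system and the auxiliary results. Section 3 contains the theorems and examples, and Section 4 concludes.

## 2. Preliminaries

We use the Euclidean norm, with closed unit ball $\mathbb B$. For a compact convex set $K$, let $\sigma_K(y):=\max_{z\in K}\langle z,y\rangle$, with $\sigma_\emptyset:=-\infty$. The convex conical hull is denoted by $\operatorname{cone}$, and the polar of a cone $D$ is $D^\circ:=\{w:\langle w,y\rangle\le0\ \forall y\in D\}$. The simplex on a finite index set $W$ is $\Delta_W$. The Minkowski function of a convex set $Z\ni0$ is
$$\phi_Z(u):=\inf\{t>0:u\in tZ\}.$$
We put $\inf\emptyset:=+\infty$ and $\sup\emptyset:=0$, and single points count as intervals. We often use the standard fact that $\operatorname{conv}\{0,z_1,\dots,z_s\}$ is a neighborhood of $0$ relative to $\operatorname{cone}\{z_1,\dots,z_s\}$.

Let $J:=\{1,\dots,p\}$, $I:=\{1,\dots,l\}$ and $g_j(x):=\max_{k\in I}\{\langle c_j^k,x\rangle-d_j^k\}$. Throughout, $Z_j\subset\mathbb R^{n+1}$ is **compact and convex with $0\in Z_j$**, and $\tilde\alpha_j\ge0$ is fixed. For $\alpha\in\mathbb R^p_+$, the robust counterpart is
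$$(\mathrm{SR}_\alpha)\qquad g_j(x)+\langle a_j,x\rangle-b_j\le0\quad\forall(a_j,b_j)\in(\bar a_j,\bar b_j)+(\alpha_j+\tilde\alpha_j)Z_j,\ j\in J.$$
Its solution set is $S_\alpha=\{f_\alpha\le0\}$, where
$$f_\alpha(x):=\max_{j\in J}\{g_j(x)+\langle\bar a_j,x\rangle-\bar b_j+(\alpha_j+\tilde\alpha_j)\sigma_{Z_j}(x,-1)\}.$$
We assume $S_0\ne\emptyset$. For $\alpha=(t,\dots,t)$, we write $f_t$ and $S_t$.

**Definition 1.** Let $E:=\{t\ge0:f_t\text{ has a global error bound}\}$. The radius of robust global error bound [13], its version for a common parameter, and the radius of robust feasibility are, respectively,
$$\rho:=\sup\{\min_j\alpha_j:f_\alpha\text{ has a global error bound}\},\qquad\bar\rho:=\sup E,\qquad\rho_F:=\sup\{t\ge0:S_t\neq\emptyset\}.$$

**Remark 1.** Clearly $\bar\rho\le\rho\le\rho_F$. Let $\bar\rho(\omega)$ be the value of $\bar\rho$ for the data $\omega_jZ_j$ and $\tilde\alpha_j/\omega_j$. Every positive $\alpha$ equals $t\omega$ with $t=\min_j\alpha_j$ and $\omega\in[1,\infty)^p$. Hence
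$$\rho=\sup_{\omega\in[1,\infty)^p}\bar\rho(\omega). \tag{2}$$

We next write the system in homogeneous form. For $i=(k,j)\in T:=I\times J$, put
$$h_i:=(c_j^k+\bar a_j,\ d_j^k+\bar b_j),\qquad Z_i:=Z_j,\qquad\tilde\alpha_i:=\tilde\alpha_j.$$
Add two indices $+$ and $-$, with $h_\pm:=(0_n,\pm1)$, $Z_\pm:=\{0\}$ and $\tilde\alpha_\pm:=0$. Let $T^1:=T\cup\{+\}$ and $T^2:=T\cup\{+,-\}$. For $W\subseteq T^2$, the sets
$$K_t(W):=\operatorname{conv}\bigcup_{i\in W}\big(h_i+(t+\tilde\alpha_i)Z_i\big)$$
are compact and increase with $t$, and $f_t(x)=\sigma_{K_t(T)}(x,-1)$. For $\nu=1,2$, define
$$F_t^\nu:=\sigma_{K_t(T^\nu)},\qquad C_t^\nu:=\{F_t^\nu\le0\},\qquad L_t^\nu:=\operatorname{span}C_t^\nu .$$
If $S_t\neq\emptyset$, then $C_t^1$ is the closed cone over $S_t\times\{-1\}$, and $C^2_t$ is the recession cone of $S_t$, placed in the hyperplane $y_{n+1}=0$.

Our formulas use the following variant of the hypographical set [17]. For $N\subseteq\mathbb R^{n+1}$ and $\lambda\in\Delta_W$, put
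$$Z_\lambda:=\sum_{i\in W}\lambda_iZ_i,\qquad H_\lambda(N):=N-\sum_{i\in W}\lambda_i(h_i+\tilde\alpha_iZ_i),$$
$$\Phi(W,N):=\inf_{\lambda\in\Delta_W}\ \inf_{u\in H_\lambda(N)}\phi_{Z_\lambda}(u). \tag{3}$$
Since $K_t(W)$ is the union over $\lambda$ of the sets $\sum_i\lambda_i(h_i+\tilde\alpha_iZ_i)+tZ_\lambda$, we have
$$\Phi(W,N)=\inf\{t>0:K_t(W)\cap N\ne\emptyset\}. \tag{4}$$
For a closed convex cone $D$, strict separation gives
$$K_t(W)\cap(-D^\circ)=\emptyset\iff\sigma_{K_t(W)}(y)<0\ \text{ for some }y\in D. \tag{5}$$

**Lemma 1.** *Let $F$ be convex and Lipschitz, with $C:=\{F\le0\}\neq\emptyset$.*

*(i) (Hoffman [1]) If $F$ is a maximum of finitely many affine functions, then it has a global error bound.*

*(ii) Let $A$ be closed and $\tau>0$. If $d(y,A)\le\tau[F(y)]_+$ for all $y$, and $d(y,C)\le\tau[F(y)]_+$ for all $y\in A$, then $F$ has a global error bound.*

**Proof of (ii).** Let $\ell$ be a Lipschitz constant of $F$. A point $y'\in A$ nearest to $y$ satisfies $[F(y')]_+\le(1+\ell\tau)[F(y)]_+$. Now use $d(y,C)\le\|y-y'\|+d(y',C)$. □

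The next statement is a form of the classical dual description of error bounds; compare [3].

**Proposition 1.** *Let $K$ be nonempty, compact and convex, let $D$ be a closed convex cone, and let $\delta>0$. Then $\delta\,d(y,D)\le[\sigma_K(y)]_+$ for all $y$ if and only if $K\cap[\delta,\infty)w\neq\emptyset$ for every unit vector $w\in D^\circ$.*

**Proof.** The two sides of the inequality are the support functions of $\delta(D^\circ\cap\mathbb B)$ and of $\operatorname{conv}(K\cup\{0\})=[0,1]K$. The inequality therefore says that the first set lies in the second. □

The following reduction is in the spirit of the recession conditions in [4], but it needs no Slater assumption.

**Proposition 2.** *Suppose that $S_t\ne\emptyset$. Then $t\in E$ if and only if both $F_t^1$ and $F_t^2$ have global error bounds.*

**Proof.** We omit the subscript $t$. Write $\sigma:=\sigma_{K_t(T)}$, with Lipschitz constant $\ell$. Then $F^1(y)=\max\{\sigma(y),y_{n+1}\}$ and $F^2(y)=\max\{\sigma(y),|y_{n+1}|\}$.

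Suppose that (1) holds. For $\xi>0$, homogeneity gives
$$d((x,-\xi),C^1)\le d(x,\xi S)\le\tau[\sigma(x,-\xi)]_+ .$$
As $\xi\downarrow0$, the points of $\xi S$ nearest to $x$ stay bounded, and each cluster point $v$ satisfies $\sigma(v,0)\le0$. Hence $d((x,0),C^2)\le\tau[\sigma(x,0)]_+$. Since $C^2\subseteq C^1$, Lemma 1(ii) applies to $F^1$ with $A=\{y_{n+1}\le0\}$. It also applies to $F^2$ with $A=\{y_{n+1}=0\}$.

Conversely, let $\tau$ be an error bound constant for both $F^1$ and $F^2$. Fix $x_0\in S$, and let $\epsilon:=f(x)>0$. As $F^2(x,0)\le\epsilon+\ell$, there is $(v,0)\in C^2$ with $\|x-v\|\le\tau(\epsilon+\ell)$. If $\epsilon\ge1$, then $x_0+v\in S$ gives
$$d(x,S)\le(\|x_0\|+\tau+\tau\ell)\epsilon .$$

Let $\epsilon<1$. Choose a point of $C^1$ within $\tau\epsilon$ of $(x,-1)$, and add $\tau\epsilon(x_0,-1)$ to it. This gives $(x',-\xi)\in C^1$ with
$$1\le\xi\le1+2\tau\epsilon,\qquad\|x'-x\|\le\tau\epsilon(1+\|x_0\|).$$
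Put $\hat x:=\xi^{-1}x'+(1-\xi^{-1})v$. Then $(\hat x,-1)$ is a convex combination of $(x',-\xi)$ and $(v,0)$, so $\hat x\in S$. Moreover,
$$\|\hat x-x\|\le\|x'-x\|+(\xi-1)\|v-x\|\le\big(\tau(1+\|x_0\|)+2\tau^2(1+\ell)\big)\epsilon.\qquad\square$$

The next lemma is the main tool. As long as $L_t^\nu$ is constant, it replaces the moving cone $C_t^\nu$ in the error bound by a fixed cone. Its proof combines the splitting of the constraints used in [5,6] with Robinson's step toward a strictly feasible point [2].

**Lemma 2.** *Fix $\nu$, and suppose that $L^\nu_t=L$ on a subinterval of $(0,\infty)$ of positive length. Put $r:=\sup\{t:L_t^\nu=L\}$ and*
$$W:=\{i\in T^\nu:h_i\notin L^\perp\},\qquad D:=\{y\in L:\sigma_{Z_i}(y)=0\ \ \forall i\in T^\nu\setminus W\}. \tag{6}$$

*(i) If $t>0$ and $L_t^\nu=L$, then $C_t^\nu\subseteq D$.*

*(ii) If $0<t<r$ and $L_t^\nu=L$, then $F_t^\nu$ has a global error bound if and only if $d(\cdot,D)\le\tau[F_t^\nu]_+$ for some $\tau>0$.*

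*(iii) $r=\Phi(W,-D^\circ)$.*

**Proof.** Each $\sigma_{Z_i}$ is sublinear and nonnegative, so $D$ is a closed convex cone. On $L$, an inequality with index $i\notin W$ reads $(t+\tilde\alpha_i)\sigma_{Z_i}(y)\le0$. Thus, for all $t>0$,
$$C_t^\nu\cap L=\{y\in D:\sigma_{K_t(W)}(y)\le0\}. \tag{7}$$
This proves (i) and shows that $D$ spans $L$.

Let $0<t<r$. Choose $t'>t$ with $L^\nu_{t'}=L$, and a relative interior point $y_0$ of $C_{t'}^\nu$. For $i\in W$, the function $\langle h_i,\cdot\rangle$ is nonpositive on $C^\nu_{t'}$ and does not vanish identically there. Hence $\langle h_i,y_0\rangle<0$. The affine function $s\mapsto\langle h_i,y_0\rangle+s\sigma_{Z_i}(y_0)$ is negative at $0$ and nonpositive at $t'+\tilde\alpha_i$, so it is negative at $t+\tilde\alpha_i$. Therefore, for some $\gamma>0$,
$$y_0\in D,\qquad\sigma_{K_t(W)}(y_0)\le-\gamma. \tag{8}$$

By (7), (8) and sublinearity, $y+\gamma^{-1}[F_t^\nu(y)]_+\,y_0\in C_t^\nu$ for every $y\in D$. Lemma 1(ii) with $A=D$ now gives the "if" part of (ii). The "only if" part follows from (i).

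By (4), (5) and (8), $\Phi(W,-D^\circ)\ge r$. Suppose that $r<s<\Phi(W,-D^\circ)$. By (5), some $y\in D$ has $\sigma_{K_s(W)}(y)<0$. By (7), $C_s^\nu$ contains all points of $D$ near $y$, and these span $L$. Since also $L_s^\nu\subseteq L$, we get $L_s^\nu=L$, which contradicts $s>r$. □

We close this section with two facts on polyhedral cones. The second is classical and goes back to Klee [18]; we include a short proof.

**Lemma 3.** *(i) Let $Z\ni0$ be compact and convex, with $\operatorname{cone}Z$ polyhedral. If $0<a<b$, then there is a polytope $P$ with $aZ\subseteq P\subseteq bZ$.*

*(ii) Let $D\subseteq\mathbb R^n$ be a closed convex cone. If $\operatorname{cone}(D-x)=D+\mathbb Rx$ is closed for every $x\in D$, then $D$ is polyhedral.*

**Proof.** (i) Let $N:=\operatorname{cone}Z$ and $\epsilon:=b/a-1$. Choose a polytope $P_0$ with $0\in P_0\subseteq Z$ that generates $N$. Then $N\cap2\eta\mathbb B\subseteq\epsilon P_0$ for some $\eta>0$. Take $\delta\in(0,1)$ with $\delta Z\subseteq\eta\mathbb B$.

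Fix $z\in Z$. For $z'\in Z$ near $z$, the vector $z'-(1-\delta)z$ has norm at most $2\eta$. It also lies in $N$. Indeed, a defining inequality of $N$ that is tight at $z$ holds because $z'\in N$, and the finitely many others hold by continuity. Hence $z'\in(1-\delta)z+\epsilon P_0$. By compactness, $Z\subseteq G+\epsilon P_0$ for a finite set $G\subseteq Z$. Take $P:=a(\operatorname{conv}G+\epsilon P_0)$.

(ii) We use induction on $n$, the case $n\le1$ being trivial. Let $0\ne x\in D$. The image of $D$ in $\mathbb R^n/\mathbb Rx$ is closed. It satisfies the hypothesis, because $D+\mathbb Rx+\mathbb Rx'=D+\mathbb R(x+x')$ for $x'\in D$. Hence $\operatorname{cone}(D-x)$ is finitely generated, and so some polytope contained in $D$ is a neighborhood of $x$ relative to $D$. Finitely many such polytopes cover the unit vectors of $D$, and their vertices generate $D$. □

## 3. Characterizations of the Radius of Robust Global Error Bound

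On $(0,\rho_F)$, the functions $\dim L_t^1\in\{1,\dots,n+1\}$ and $\dim L_t^2\in\{0,\dots,n\}$ are nonincreasing. Together they have at most $2n$ points of discontinuity. We list these points and the two endpoints as
$$0=r_0<r_1<\dots<r_m=\rho_F\le+\infty,\qquad m\le2n+1,$$
where $m=0$ if $\rho_F=0$. On $(r_{q-1},r_q)$, both subspaces $L_t^\nu$ are constant. Let $W_q^\nu$ and $D_q^\nu$ be the corresponding sets (6), and put
$$\theta_q:=\max_{\nu=1,2}\ \inf_{\delta>0}\ \sup_{w\in(D_q^\nu)^\circ,\ \|w\|=1}\Phi\big(T^\nu,[\delta,\infty)w\big). \tag{9}$$

**Theorem 1.** *Let $Z_j$, $j\in J$, be compact convex sets containing the origin, and let $S_0\neq\emptyset$.*

*(i) For $q=1,\dots,m$,*
$$r_q=\min_{\nu=1,2}\Phi\big(W_q^\nu,-(D_q^\nu)^\circ\big). \tag{10}$$
*A number $t\in(r_{q-1},r_q)$ belongs to $E$ if $t>\theta_q$, and does not belong to $E$ if $t<\theta_q$.*

*(ii) The radius for the common parameter is*
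$$\bar\rho=\max\big(\{0\}\cup\{r_q:\ 1\le q\le m,\ \ \theta_q<r_q\ \text{ or }\ r_q\in E\}\big). \tag{11}$$

*(iii) The set $E\setminus\{0\}$ is a union of at most $2n$ intervals. Hence $E$ is a union of at most $2n+1$ intervals.*

**Proof.** (i) By Lemma 2(iii), both terms in (10) are at least $r_q$. If $r_q<\rho_F$, then one of the two dimensions is smaller at every $s>r_q$ than on $(r_{q-1},r_q)$. If $r_q=\rho_F<\infty$, then $L_s^1$ lies in the hyperplane $y_{n+1}=0$ for $s>r_q$, but not for $s<r_q$. In both cases, one term equals $r_q$. The case $r_q=\infty$ is clear.

Let $r_{q-1}<t<r_q$. By Proposition 2, Lemma 2(ii) and Proposition 1, $t\in E$ if and only if the following holds for $\nu=1,2$:
$$\exists\,\delta>0:\quad K_t(T^\nu)\cap[\delta,\infty)w\ne\emptyset\ \text{ for all unit vectors }w\in(D_q^\nu)^\circ. \tag{12}$$
By (4) and the monotonicity of $K_t$, the inequality $t>\theta_q$ implies (12) for both $\nu$. Conversely, (12) for both $\nu$ implies $t\ge\theta_q$.

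(ii) We have $E\subseteq[0,\rho_F]$. By (i), $E\cap(r_{q-1},r_q)$ is nonempty exactly when $\theta_q<r_q$, and its supremum is then $r_q$. This gives (11).

(iii) Let $0<t<s<t'$, with $t,t'\in E$ and $s\notin E$. Since $S_s\supseteq S_{t'}\neq\emptyset$, Proposition 2 gives $\nu$ such that $F_s^\nu$ has no global error bound, whereas $F_t^\nu$ has one. We claim that
$$\dim L_{t'}^\nu<\dim L_t^\nu\qquad\text{and}\qquad\dim L_t^\nu\ge2. \tag{13}$$

Suppose that $L_t^\nu=L_{t'}^\nu$, and let $D$ be given by (6). Then
$$d(\cdot,D)\le d(\cdot,C_t^\nu)\le\tau[F_t^\nu]_+\le\tau[F_s^\nu]_+ .$$
By Lemma 2(ii), $F_s^\nu$ has a global error bound, a contradiction.

Suppose next that $\dim L_t^\nu\le1$. In the same way, $d(\cdot,L_t^\nu)\le\tau[F_s^\nu]_+$. On $L_t^\nu$, the sublinear function $F_s^\nu$ is piecewise linear. Both parts of Lemma 1 then give a global error bound for $F_s^\nu$, again a contradiction. Thus (13) holds.

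Put $\kappa(t):=\sum_{\nu=1}^2\max\{\dim L_t^\nu,1\}$. By (13), $\kappa(t')<\kappa(t)$ whenever $t<t'$ lie in different components of $E\setminus\{0\}$. Since $\kappa$ takes its values in $\{2,\dots,2n+1\}$, there are at most $2n$ components. □

**Remark 2.** For finite $r_q$, Propositions 1 and 2 decide the condition $r_q\in E$ in (11). It holds exactly when $S_{r_q}\ne\emptyset$ and (12) holds for both $\nu$, with $t=r_q$ and with $C^\nu_{r_q}$ in place of $D_q^\nu$. This test cannot be dropped, since $E$ may have isolated points by Theorem 3(ii). Formulas (2) and (11) together give $\rho$.

For many sets, (9) reduces to a finite maximum. The next result covers all ellipsoids containing the origin, including degenerate ones and those with the origin on the relative boundary.

**Corollary 1.** *Suppose that the closure of each $\operatorname{cone}Z_j$ is polyhedral. Then each $(D_q^\nu)^\circ$ is generated by a finite set $B_q^\nu$ of unit vectors, and*
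$$\theta_q=\max_{\nu=1,2}\ \sup_{w\in B_q^\nu}\Phi\big(T^\nu,(0,\infty)w\big).$$

**Proof.** The zero set of $\sigma_{Z_j}$ is $(\operatorname{cone}Z_j)^\circ$, so $D_q^\nu$ is polyhedral. For any $t>0$, condition (12) says that the convex set $[0,1]K_t(T^\nu)$ contains a relative neighborhood of $0$ in $(D_q^\nu)^\circ$. This holds if and only if that set contains a positive multiple of each $w\in B_q^\nu$. By (4), both expressions for $\theta_q$ equal the infimum of those $t>0$ for which (12) holds for both $\nu$. □

The following example shows that the radius need not be the radius of robust feasibility.

**Example 1.** Let $n=p=2$, $g_j=0$, $\tilde\alpha_j=0$ and $(\bar a_j,\bar b_j)=(0,-1,0)$. Take the disc and the segment
$$Z_1=\{(z_1,0,z_3):z_1^2+(z_3-1)^2\le1\},\qquad Z_2=\{0\}\times[-1,1]\times\{0\}.$$
Then $(\mathrm{SR}_\alpha)$ reads
$$\alpha_1\Big(\sqrt{1+x_1^2}-1\Big)-x_2\le0,\qquad\alpha_2|x_2|-x_2\le0.$$
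The origin is always feasible, so $\rho_F=\infty$. For $t<1$, increasing $x_2$ by $[f_t(x)]_+/(1-t)$ makes $x$ feasible, so $t\in E$. If $\alpha_1>0$ and $\alpha_2>1$, then $S_\alpha=\{0\}$ and $f_\alpha(\epsilon,0)=O(\epsilon^2)$, so there is no error bound. Hence $\rho=\bar\rho=1$.

In Theorem 1, we have $r_1=1$, $r_2=\infty$ and $\theta_1=0$. Also $\theta_2=\infty$, because $w=(1,0,0)$ lies in $(D_2^1)^\circ$ and no $K_t(T^1)$ contains a positive multiple of $w$.

We now identify sets for which this gap cannot occur. The condition in (i) below holds for every polytope containing the origin, and for every compact convex set with the origin in its relative interior.

**Theorem 2.** *(i) If each $\operatorname{cone}Z_j$ is polyhedral, then $E$ contains every interval $(r_{q-1},r_q)$ and omits at most $2n-1$ points of $(0,\rho_F)$. In particular, $\rho=\bar\rho=\rho_F$.*

*(ii) Let $Y\subset\mathbb R^n$ be compact and convex, with $0\in Y$ and $\operatorname{cone}Y$ not polyhedral. Then there is a system with $p=1$, $\tilde\alpha_1=0$ and $Z_1=Y\times\{0\}$ for which $\rho=0$ and $\rho_F=\infty$.*

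**Proof.** (i) Let $r_{q-1}<s<t<r_q$. By Lemma 3(i), there are polytopes $P_i$ with
$$(s+\tilde\alpha_i)Z_i\subseteq P_i\subseteq(t+\tilde\alpha_i)Z_i.$$
The function $G^\nu:=\max_{i\in T^\nu}\{\langle h_i,\cdot\rangle+\sigma_{P_i}\}$ is piecewise linear, and $F_s^\nu\le G^\nu\le F_t^\nu$. Its solution set is therefore contained in $C_s^\nu\subseteq D_q^\nu$. By Lemma 1(i),
$$d(\cdot,D_q^\nu)\le\tau[G^\nu]_+\le\tau[F_t^\nu]_+ .$$
Lemma 2(ii) and Proposition 2 give $t\in E$. Thus only finitely many points of $(0,\rho_F)$ are omitted, and by Theorem 1(iii) there are at most $2n-1$ of them. Finally, $\bar\rho=\rho_F$, and Remark 1 gives $\rho=\rho_F$.

(ii) Take $(\bar a_1,\bar b_1)=0$, so that $f_t=g_1+t\sigma_Y$. Let $D:=\{\sigma_Y\le0\}$. If $\sigma_Y$ has no global error bound, take $g_1=0$.

Otherwise, Proposition 1 gives $D^\circ\subseteq\operatorname{cone}Y$. The reverse inclusion always holds, so $D$ is not polyhedral. By Lemma 3(ii), there are $x_0\in D$ and a vector $v$ that lies in the closure of $\operatorname{cone}(D-x_0)$ but not in this cone. Let $g_1\ge0$ be a piecewise linear convex function whose zero set is the ray $x_0+\mathbb R_+v$. For all $t>0$, we have $S_t=\{x_0\}$. Since $v$ is tangent to $D$ at $x_0$, we also have $f_t(x_0+\epsilon v)=t\sigma_Y(x_0+\epsilon v)=o(\epsilon)$ as $\epsilon\downarrow0$. Hence no $t>0$ belongs to $E$. □

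In the special case where the origin is an interior point, a single formula suffices. Once $\rho=\rho_F$ is known, it follows by the separation argument customary for the radius of robust feasibility; compare [14,15].

**Corollary 2.** *Suppose that $0\in\operatorname{int}Z_j$ for all $j\in J$. Then*
$$\rho=\bar\rho=\inf_{\lambda\in\Delta_T}\ \inf_{u\in H_\lambda(\mathbb R_+(0_n,-1))}\phi_{Z_\lambda}(u), \tag{14}$$
*and $E$ omits at most one point of $(0,\rho)$.*

**Proof.** By Theorem 2(i), $\rho=\bar\rho=\rho_F$. Since $\sigma_{Z_j}(y)>0$ for $y\neq0$, we have $f_t<f_{t'}$ everywhere when $t<t'$. Thus $\rho_F$ is the supremum of those $t>0$ for which $f_t$ takes a negative value. By continuity and homogeneity, this happens exactly when $\sigma_{K_t(T)}$ takes a negative value on $D:=\{y_{n+1}\le0\}$. Now (4) and (5) give (14).

Strict feasibility also gives $\dim L_t^1=n+1$ on $(0,\rho)$. If $C_{t'}^2\ne\{0\}$ and $t<t'$, then $\sigma_{K_t(T)}$ is negative at a point of the hyperplane $y_{n+1}=0$, so $\dim L_t^2=n$. Hence $m\le2$, and Theorem 2(i) completes the proof. □

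**Remark 3.** Let $\tilde\alpha=0$ in Corollary 2. The union of the sets $H_\lambda$ in (14) is the hypographical set
$$H(S)=\operatorname{conv}\{-h_i:i\in T\}+\mathbb R_+(0_n,-1).$$
For one common polytope, (14) is the formula of [12]. In general, $\bigcap_jZ_j\subseteq Z_\lambda\subseteq\operatorname{conv}\bigcup_jZ_j$, and so
$$\inf_{u\in H(S)}\phi_{\operatorname{conv}\bigcup_jZ_j}(u)\le\rho\le\inf_{u\in H(S)}\max_j\phi_{Z_j}(u).$$
The upper bound is that of [13, Theorem 1]. The lower bound stated there has $\min_j\phi_{Z_j}$ in place of $\phi_{\operatorname{conv}\bigcup_jZ_j}$. The next example shows that this replacement is not valid.

**Example 2.** Let $n=1$, $p=2$, $g_j=0$, $\tilde\alpha_j=0$ and $(\bar a_j,\bar b_j)=(0,1)$. For $M>1$, take
$$Z_1=\operatorname{conv}\{\pm(0,1),\pm(M,M)\},\qquad Z_2=\operatorname{conv}\{\pm(0,1),\pm(M,-M)\}.$$
Here $H(S)=\{0\}\times(-\infty,-1]$ and $\phi_{Z_j}(0,-1)=1$, so both bounds in [13] equal $1$. However, $(\mathrm{SR}_\alpha)$ reads
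$$\alpha_1\max\{1,M|x-1|\}\le1,\qquad\alpha_2\max\{1,M|x+1|\}\le1,$$
and hence $\rho=1/M$. Formula (14) attains this value at $Z_\lambda=\frac12(Z_1+Z_2)$, which contains $(0,-M)$.

Finally, we show that the counts in Theorems 1 and 2 cannot be lowered, and we describe all possible sets $E$.

**Theorem 3.** *Consider systems with $\tilde\alpha=0$ and $S_0\neq\emptyset$.*

*(i) For each $n\ge1$, there is a system in $\mathbb R^n$ for which $E$ has exactly $2n+1$ components. There is also one in which every $\operatorname{cone}Z_j$ is polyhedral and $E$ omits exactly $2n-1$ points of $(0,\rho_F)$.*

*(ii) A subset of $\mathbb R_+$ is the set $E$ of a system in some dimension if and only if it contains $0$ and is a finite union of intervals. The system can be chosen with $\rho_F=\infty$.*

**Proof.** Every finite nonnegative sublinear function is the support function of a compact convex set containing the origin. We may therefore use any inequality of the form $a(x)+t\,\pi(x,1)\le0$, where $a$ is affine and $\pi$ is such a function. The corresponding cone is polyhedral if $\pi$ lies between two positive multiples of a piecewise linear sublinear function. Also, $0\in E$ by Lemma 1(i).

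Define the nonnegative sublinear functions
$$\chi(u,v):=\sqrt{[u]_+^2+v^2}-v,\qquad\psi(u,v):=[u]_++\chi(u,v).$$
Then $\chi(u,v)=0$ if and only if $u\le0\le v$. Moreover, $\chi(\epsilon,1)\le\epsilon^2/2$ and
$$[u]_++2[-v]_+\le\psi(u,v)\le2[u]_++2[-v]_+ . \tag{15}$$

(i) Put $\beta_k:=3n+1-k$. Let $(u,v):=(x_n,x_1)$ if $n\ge2$, and $(u,v):=(x_1,1)$ if $n=1$. Consider the system
$$\begin{aligned}
&\text{(a)}\quad -x_k\le0, &&k=1,\dots,n,\\
&\text{(b)}\quad -1-kx_k+t\psi(x_k,x_1)\le0, &&k=2,\dots,n,\\
&\text{(c)}\quad -\beta_kx_k+t\psi(x_k,1)\le0, &&k=1,\dots,n,\\
&\text{(d)}\quad u-2v+t[u]_+\le0,\\
&\text{(e)}\quad t\chi(u-v,v)\le0.
\end{aligned}$$
The origin is always feasible, so $\rho_F=\infty$. Let $e_k$ be the standard unit vectors, and let $\epsilon>0$ be small. We exhibit values of $t$ outside $E$.

*Case $t=1/2$.* The point with $u=1+\epsilon$, $v=1$ and all other coordinates zero satisfies (a)–(d), and violates (e) by $O(\epsilon^2)$. Since $S_t\subseteq\{u\le v\}$, its distance to $S_t$ is at least $\epsilon/\sqrt2$. Hence $t\notin E$.

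*Case $t=k\in\{2,\dots,n\}$.* The cone $C_t^2$ is described by (a)–(e) with the constant term in (b) deleted and with $\psi(\cdot,0)$ in place of $\psi(\cdot,1)$ in (c). In this form, (a) and (b) force $x_k=0$. By (15) and $2t<\beta_n$, the point $e_1+\epsilon e_k$ violates only the $k$th inequality (b), and does so by $O(\epsilon^2)$. Thus $F_t^2$ has no error bound, and $t\notin E$ by Proposition 2.

*Case $t=\beta_k$.* Now (a) and (c) force $x_k=0$. Take $x=\epsilon e_1$ if $k=1$, and $x=t^{-1}e_1+\epsilon e_k$ if $k\ge2$. In the latter case, the first inequality (c) holds because $t\le\beta_1-1$ and $t\chi(t^{-1},1)\le1/(2t)$. In both cases, $x$ violates only the $k$th inequality (c), and does so by $O(\epsilon^2)$. Hence $t\notin E$.

The last two cases give $2n-1$ distinct values greater than $1$, and they also apply to the subsystem (a)–(d). By (15), this subsystem satisfies the hypothesis of Theorem 2(i). It therefore omits exactly these $2n-1$ values, which proves the second assertion.

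For $t\ge1$, inequalities (a) and (d) imply $0\le u\le v$, so (e) is redundant. Adding a redundant inequality preserves an error bound. For the full system, $E\cap[1,\infty)$ therefore has $2n$ components. Since $0\in E$ and $1/2\notin E$, the set $E$ has at least $2n+1$ components, and Theorem 1(iii) gives equality.

(ii) Necessity follows from Theorem 1(iii) and Lemma 1(i). For sufficiency, note that joining systems in disjoint variables intersects their sets $E$. It is enough to construct systems, feasible for all $t$, for which $\mathbb R_+\setminus E$ is a prescribed point $a>0$ or a prescribed interval $(a,b)$ with $0\le a<b\le\infty$. (The set $E=\mathbb R_+$ is given by the inequality $0\le0$.)

For a point $a$, use
$$-x\le0,\qquad-ax+t\psi(x,1)\le0.$$
If $t<a$, then $f_t$ is negative at small $x>0$, and a convex function of one variable that takes a negative value has a global error bound. If $t\ge a$, then $S_t=\{0\}$. For $t>a$, we have $f_t(x)\ge\min\{1,t-a\}|x|$, while $f_a(\epsilon)=O(\epsilon^2)$. Thus only $a$ is omitted.

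For an interval $(a,b)$, use
$$-x_2\le0,\qquad-ax_2+t[x_2]_+\le0,\qquad t[\chi(x_1-1,1)-x_2]_+\le0,\qquad bx_1-2b+t[x_1]_+\le0,$$
deleting the last inequality if $b=\infty$. The origin is always feasible.

If $0<t\le a$, the second inequality follows from the first. A step in the direction $(-1,1)$, whose length is a suitable fixed multiple of $[f_t(x)]_+$, then makes $x$ feasible. So $t\in E$.

If $a<t<b$, then $S_t=(-\infty,1]\times\{0\}$ and $f_t(1+\epsilon,0)=O(\epsilon^2)$. So $t\notin E$.

If $t\ge b$, the three piecewise linear inequalities imply $x_2=0$ and $x_1\le1$. The remaining inequality is redundant, and $t\in E$ by Lemma 1(i). □

## 4. Conclusions

We have described the robust global error bounds of piecewise linear systems for arbitrary compact convex uncertain sets containing the origin. Under a common scaling, the error bound holds on a union of at most $2n+1$ intervals. This number is sharp, and it does not depend on the number of constraints or on the shapes of the sets. The possible endpoints are given by Minkowski function formulas, which determine the radius after finitely many dual tests. When the sets generate polyhedral cones, the radius equals the radius of robust feasibility. These results extend the formula of [12] and answer the question on compact convex sets in [13].

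Two questions remain. First, formulas (9)–(11) involve the subspaces $L_t^\nu$, and we make no claim about the complexity of evaluating them; efficient methods for ellipsoids would be of interest. Second, when the cones are not polyhedral, $\rho$ is obtained from $\bar\rho$ through the supremum over weights in (2). We do not know whether this supremum has a finite description.
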